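# The Maximal Order of the Newton Method on Non-Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Lie group, every left invariant affine connection whose geodesics through the identity are the 1-parameter subgroups defines a locally quadratic Newton iteration. This paper determines how high the order can be at a non-degenerate minimum. Suppose the Lie algebra is not the direct sum of a compact semisimple algebra and a nilpotent algebra of class at most two. Then the order is at most four for every smooth cost and every such connection, and at most three if the connection is bi-invariant, as the Cartan-Schouten connections are. Both bounds are sharp. For the squared norm of the logarithm, an explicit connection with torsion attains order four on $SE(n)$, $n\ge2$, and on every reductive group with a non-compact simple factor.

## 1. Introduction

The Newton method in Euclidean space converges quadratically in general, but favourable costs give any higher order, and a quadratic cost is minimized in one step. On a Riemannian manifold, too, the geometry imposes no limit, since the squared distance to a point is minimized locally in one step. On a non-compact Lie group it is convenient to replace Riemannian geodesics by 1-parameter subgroups. Mahony and Manton (2002) proved local quadratic convergence for every affine connection having these curves as geodesics. For an eigenvalue problem on $SO(n)$ they contrasted the cubic convergence of the torsion free connection (Smith, 1994) with the quadratic convergence of a flat one. They also suggested that torsion could be beneficial in other problems.

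Other work on Lie groups concerns quadratic convergence and the region in which it is guaranteed (Owren and Welfert, 2000; He et al., 2013; Argyros and Hilout, 2015). Manton (2015) allows general parametrizations and shows by example that adapting them to a family of costs can give cubic convergence. I know of no earlier limit on the order that holds for all costs on a given group, and of no earlier example in which invariant torsion gives an order that is impossible without it.

In this paper both are obtained, for non-degenerate minima and left invariant connections with the 1-parameter subgroups as geodesics. Call a Lie algebra *exceptional* if it is a direct sum of ideals $\mathfrak s\oplus\mathfrak r$, with $\mathfrak s$ compact semisimple and $[\mathfrak r,[\mathfrak r,\mathfrak r]]=0$. Either summand may be zero. On a group with exceptional Lie algebra, some cost is minimized locally in one step. On every other group, no cost and no such connection give order five, and no bi-invariant one gives order four. Nevertheless, on $GL(n)$ and $SL(n)$, $n\geq2$, the connection function

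$$\omega(x,y)=\tfrac12[x,y]-\tfrac16[x,y]^T$$

gives order four for the cost $\frac12\|\log(\mu^{-1}\sigma)\|_F^2$. As in Euclidean space, orders above two require special costs, so these results describe the best case and not the generic one.

Two pieces of known geometry are related to the results. The exceptional algebras also arise when one asks for a Riemannian metric that is parallel for the torsion free connection; Diatta et al. (2024, Theorems 3.4 and 3.5) treat the solvable and perfect cases. Such a metric makes $\operatorname{ad}[\mathfrak g,\mathfrak g]$ skew-adjoint, whereas here the structure must be recovered from two scalar identities that are a priori much weaker. The fourth order construction uses naturally reductive decompositions, as in D'Atri and Ziller (1979) and Gordon (1985).

Section 2 reduces the order of the iteration to algebraic conditions. Section 3 classifies the inner products that satisfy two consequences of those conditions. Section 4 proves the bounds and their sharpness. Section 5 gives examples, including some which show that the hypotheses are needed.

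## 2. The order of the Newton iteration on a Lie group

In this section the leading term of the error after one Newton step is computed.

Let $G$ be a real Lie group with Lie algebra $\mathfrak g$. Left invariant connections correspond to bilinear connection functions $\omega:\mathfrak g\times\mathfrak g\to\mathfrak g$ (Nomizu, 1954). The 1-parameter subgroups are geodesics exactly when $\omega$ is anti-symmetric, and the connection is then termed a *Cartan connection*. Write

$$\omega(x,y)=\tfrac12[x,y]+\tau(x,y),\qquad \omega_x=\omega(x,\cdot),\quad\tau_x=\tau(x,\cdot).$$

The torsion is $2\tau$. The Cartan-Schouten $(0)$ and $(\pm)$ connections are given by $\tau=0$ and $\tau=\pm\frac12[\cdot,\cdot]$. For left invariant vector fields $X,Y$ one has $\operatorname{Hess}f(X,Y)=XYf-\omega(X,Y)f$. With tangent spaces identified with $\mathfrak g$ by left translation, the Newton iteration is

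$$\operatorname{Hess}f_\sigma(z,\cdot)=-df_\sigma,\qquad \sigma_+=\sigma\exp z.\tag{1}$$

Let $\mu$ be a non-degenerate local minimum of a smooth function $f$. The Hessian at $\mu$ does not depend on the connection and defines an inner product $\langle\cdot,\cdot\rangle$ on $\mathfrak g$. Norms, gradients and adjoints (written $*$) refer to this inner product. Put $F(x)=f(\mu\exp x)$, and for small $x$ let $\mu\exp N(x)$ be the result of applying (1) at $\mu\exp x$. The *order* of the iteration is

$$\sup\{k: N(x)=\mathbf O(|x|^k)\}.$$

This is the uniform one-step notion used by Mahony and Manton (2002) and Manton (2015). Individual sequences of iterates may converge faster. A cost with $F(x)=\frac12|x|^2$ near $0$ is termed a *model cost*. One exists for every $\mu$ and every inner product.

Set $A_x=\operatorname{ad}_x^*$ and $W_x=\omega_x^*$. Define the Bernoulli numbers by

$$\beta(s)=\frac{s}{1-e^{-s}}=\sum_{j\ge0}B_j\frac{s^j}{j!},\qquad B_1=\tfrac12,\quad B_2=\tfrac16,\quad B_3=0,$$

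and consider the homogeneous polynomial maps

$$\delta_j(x)=(B_jA_x^j-W_x^j)\,x,\qquad j\ge1.$$

Let $\kappa$ be the least degree $j+1$ of a non-zero $\delta_j$, with $\kappa=\infty$ if all of them vanish. It depends only on the connection and the inner product. Let $p\geq 2$ be the order of vanishing of $\operatorname{grad}F(x)-x$ at $0$, possibly infinite.

**PROPOSITION 2.1.** *For a Cartan connection, the order of (1) at a non-degenerate minimum is $k=\min(p,\kappa)$. If $k$ is finite and $F_{k+1}$ is the Taylor term of $F$ of degree $k+1$, then*

$$N(x)=(k-1)\Big(\operatorname{grad}F_{k+1}(x)+\frac{\delta_{k-1}(x)}{(k-1)!}\Big)+\mathbf O(|x|^{k+1}).\tag{2}$$

*If $\kappa=\infty$ and $f$ is a model cost, then $N=0$ near $0$.*

*Proof.* Define $\alpha(x)\in\mathfrak g$ by $\langle\alpha(x),y\rangle=(Yf)(\mu\exp x)$. The left translated differential of $\exp$ at $x$ is $\beta(\operatorname{ad}_x)^{-1}$, so

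$$\alpha(x)=\beta(A_x)\operatorname{grad}F(x).$$

Define $H_x$ by $\langle H_xz,y\rangle=\operatorname{Hess}f_{\mu\exp x}(z,y)$. Then $H_x=I+\mathbf O(|x|)$ and the Newton direction is $z=-H_x^{-1}\alpha(x)$. Write $\mathcal E\alpha(x)=\frac{d}{dt}\alpha(tx)|_{t=1}$. Since $\mu\exp(tx)$ is an integral curve of $X$, one has $H_xx=\mathcal E\alpha-W_x\alpha$. Hence

$$H_x(x+z)=R(x):=(\mathcal E-1-W_x)\alpha(x).$$

The smooth map $(x,y)\mapsto\log(\exp x\exp(y-x))-y$ vanishes when $x=0$ and when $y=0$, so it is $\mathbf O(|x||y|)$. Taking $y=x+z$ gives

$$N(x)=R(x)+\mathbf O(|x||R(x)|).\tag{3}$$

The operator $\mathcal E-1-W_x$ annihilates $e^{W_x}x$. Thus $R=(\mathcal E-1-W_x)d$, where

$$d(x)=\alpha(x)-e^{W_x}x=\beta(A_x)(\operatorname{grad}F(x)-x)+\sum_{j\ge1}\frac{\delta_j(x)}{j!}.$$

This proves the assertions for $k=\infty$. For finite $k$, the Taylor terms of $d$ of degree below $k$ vanish, and the term $d_k$ of degree $k$ is the bracket in (2). Since $\mathcal Ed_k=kd_k$, Eq. (2) follows.

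It remains to exclude cancellation in $d_k$. From $\operatorname{ad}_xx=\omega_xx=0$ one gets $\langle\delta_j(x),x\rangle=0$, and therefore $\langle d_k(x),x\rangle=(k+1)F_{k+1}(x)$. If $d_k=0$, then $F_{k+1}=0$ and $\delta_{k-1}=0$, contrary to the definition of $k$. □

Thus $\kappa$ is the best order available among costs with the given Hessian, and the model cost attains it. To analyze $\kappa$, put

$$u(x)=A_xx,\qquad w(x)=A_x^2x,\qquad q(x)=|A_x^2x|^2+3\langle A_xx,A_x^3x\rangle .$$

None of these involves the connection. The map $u$ is the vector field of the Euler equation on $\mathfrak g$ (Arnold, 1966).

**LEMMA 2.2.** *One has $\kappa\ge3$ if and only if $\langle\tau(x,y),z\rangle$ is alternating. In that case $\kappa\ge4$ if and only if*

$$w(x)=6\tau_xu(x)\quad\text{for all }x.\tag{4}$$

*If $\kappa\ge4$, then $\langle\delta_3,u\rangle=-q/36$ and*

$$\langle u(x),w(x)\rangle=0\quad\text{for all }x.\tag{5}$$

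*If $\kappa\ge5$, then in addition*

$$q(x)=0\quad\text{for all }x.\tag{6}$$

*Proof.* The first claim follows from $\delta_1=-\tau_x^*x$. When it holds, $\tau_x$ is skew-adjoint, $W_x=\frac12A_x-\tau_x$ and $W_xx=\frac12u$. Hence $\delta_2=\frac1{12}(6\tau_xu-w)$. This gives (4), and (5) follows because $\tau_x$ is skew-adjoint. Under (4) one has $W_x^2x=w/6$, so $\delta_3=-W_xw/6$ and

$$\langle\delta_3,u\rangle=-\tfrac1{12}\langle A_xw,u\rangle-\tfrac16\langle w,\tau_xu\rangle=-\tfrac1{36}q.\qquad\square$$

**REMARK 2.3.** A Lie algebra is of *compact type* if it has an ad-invariant inner product, or equivalently if it is the direct sum of a compact semisimple and an abelian algebra. On any other Lie algebra, Lemma 2.2 shows that the $(\pm)$ connections have order exactly two at every non-degenerate minimum of every cost. The $(0)$ connection always has $\kappa\ge3$. □

## 3. The structure of the Lie algebra

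In this section the solutions of (5) and (6) are classified. Standard structure theory (the theorems of Levi and Engel, and the nilpotency of $[\mathfrak g,\mathfrak r]$ for the radical $\mathfrak r$) may be found in Varadarajan (1984).

Two observations are used repeatedly. Firstly, *each of (5) and (6) passes to quotients*. If $\mathfrak i$ is an ideal, give $\mathfrak g/\mathfrak i$ the inner product of $\mathfrak i^\perp$. For $x\in\mathfrak i^\perp$ the operator $A_x$ preserves $\mathfrak i^\perp$, and its restriction is the corresponding operator of the quotient.

Secondly, the identities can be linearized at a zero $a$ of $u$. The derivative of $u$ at $a$ is

$$D=A_a+J,\qquad Jy:=A_ya.$$

Since $\langle Jy,z\rangle=\langle a,[y,z]\rangle$, the operator $J$ is skew-adjoint and vanishes on every ideal orthogonal to $a$. For $x=a+\varepsilon y$ and $j\ge1$ one has $A_x^jx=\varepsilon A_a^{j-1}Dy+\mathbf O(\varepsilon^2)$. Thus (5) gives $\langle z,Dz\rangle=\langle z,A_az\rangle=0$ for $z\in\operatorname{range}D$. That is,

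$$D\text{ is skew-adjoint on its range, and so has only imaginary eigenvalues.}\tag{7}$$

Zero counts as imaginary throughout. In the same way, (6) gives

$$|A_az|^2+3\langle z,A_a^2z\rangle=0,\qquad z\in\operatorname{range}D.\tag{8}$$

**LEMMA 3.1.** *A nilpotent Lie algebra with an inner product satisfying (5) has class at most two.*

*Proof.* Write $\mathfrak g^2=[\mathfrak g,\mathfrak g]$ and $\mathfrak g^{j+1}=[\mathfrak g,\mathfrak g^j]$. If the claim fails, pass to a quotient with $\mathfrak g^3\ne0=\mathfrak g^4$.

Take $a\perp\mathfrak g^2$ and $z\in\mathfrak g^3$, and let $b$ be the orthogonal projection of $A_az$ on $\mathfrak g^2$. As $\mathfrak g^3$ is central, $b\perp\mathfrak g^3$, and so $A_bb=0$. Every $A_y$ annihilates $(\mathfrak g^2)^\perp$, so $A_ya=0$ and $A_ab=A_a^2z$. For $x=a+b+tz$, the operator $\operatorname{ad}_x^2=\operatorname{ad}_a^2$ has range in $\mathfrak g^3$. Consequently

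$$u(x)=A_a^2z+tA_{a+b}z,\qquad w(x)=tA_a^2z.$$

The coefficient of $t$ in (5) gives $A_a^2z=0$ for all $z\in\mathfrak g^3$. Hence $\operatorname{ad}_a^2=0$ for $a\perp\mathfrak g^2$, and therefore for all $a\in\mathfrak g$. It follows that $[x,[y,z]]$ is alternating on $\mathfrak g$, and the Jacobi identity makes it zero. This contradicts $\mathfrak g^3\neq0$. □

**LEMMA 3.2.** *A semisimple Lie algebra with an inner product satisfying (6) is compact.*

*Proof.* A non-compact real semisimple algebra has a non-empty system of restricted roots. Each restricted root $\lambda$ gives non-zero elements with $[h,e_\pm]=\pm2e_\pm$ and $[e_+,e_-]=h$, where $\operatorname{ad}_h$ acts on the restricted weight space of $\nu$ as the scalar $2(\nu,\lambda)/(\lambda,\lambda)$ (Knapp, 2002, Proposition 6.52).

Take $\lambda$ of maximal length. Then $\operatorname{ad}_h$ is diagonalizable with eigenvalues in $[-2,2]$. Since $\operatorname{ad}_{e_+}$ raises eigenvalues by $2$, its cube is zero. Equation (6) at $x=e_+$ now forces $w(e_+)=0$. However,

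$$\langle w(e_+),e_-\rangle=\langle e_+,[e_+,[e_+,e_-]]\rangle=-2|e_+|^2\neq0.\qquad\square$$

**LEMMA 3.3.** *On a Lie algebra of compact type, an inner product satisfying (6) is ad-invariant.*

*Proof.* Choose an invariant inner product $(\cdot,\cdot)$ and write $\langle x,y\rangle=(Mx,y)$. Scale $(\cdot,\cdot)$ so that the least eigenvalue of $M$ is $1$. Within this proof, transposes, projections and the Frobenius norm $\|\cdot\|$ refer to $(\cdot,\cdot)$.

Put $P=I-M^{-1}$, $\mathfrak e=\ker P$ and $\mathfrak m=\operatorname{range}P$. Let $\Pi$ be the orthogonal projection on $\mathfrak m$, and let $S=P^{1/2}$. Then $S=S\Pi$, and $S$ has operator norm less than $1$.

One has $A_x=-M^{-1}\operatorname{ad}_xM$. With $\xi_j=\operatorname{ad}_x^jMx$, Eq. (6) reads

$$(\xi_2,M^{-1}\xi_2)+3(\xi_1,M^{-1}\xi_3)=0.$$

Fix $a\in\mathfrak e$ and let $K=\operatorname{ad}_a=-K^T$. For $x=a+\varepsilon y$ and $j\geq1$ one finds $\xi_j=\varepsilon K^j\eta+\mathbf O(\varepsilon^2)$, where $\eta=(M-I)y$ is an arbitrary element of $\mathfrak m$. The coefficient of $\varepsilon^2$ gives

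$$2(K^2\eta,K^2\eta)+(K^2\eta,PK^2\eta)=3(\eta,KPK^3\eta).$$

Put $C=\Pi K^2\Pi$ and $C'=\Pi K^2(I-\Pi)$. Summing over an orthonormal basis of $\mathfrak m$,

$$\begin{aligned}2\|C\|^2+2\|C'\|^2+\|SC\|^2&=3\operatorname{tr}(SK^2\cdot K\Pi KS)\\&\le\tfrac32\big(\|SK^2\|^2+\|K\Pi K\|^2\big)\\&\le\tfrac32\big(\|SC\|^2+\|C'\|^2+\|C\|^2\big).\end{aligned}$$

The last step uses $\|SK^2\|^2=\|SC\|^2+\|SC'\|^2$, and $\|BB^T\|=\|B^TB\|$ for $B=K\Pi$. Rearranging gives $\|C\|^2+\|C'\|^2\le\|SC\|^2$. As $S$ is a strict contraction, $C=-B^TB=0$, so $K\Pi=0$.

Thus $[\mathfrak e,\mathfrak m]=0$. Invariance of $(\cdot,\cdot)$ shows that $\mathfrak m$ and $\mathfrak e$ are ideals. They are orthogonal for both inner products, and the two inner products agree on $\mathfrak e\neq0$. Induction on the dimension, applied to $\mathfrak m\cong\mathfrak g/\mathfrak e$, completes the proof. □

**THEOREM 3.4.** *For an inner product on a real Lie algebra $\mathfrak g$, the following are equivalent.*

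(i) *Equations (5) and (6) hold.*

(ii) *$\mathfrak g=\mathfrak s\oplus\mathfrak r$ is exceptional, the two summands are orthogonal, and the inner product is ad-invariant on $\mathfrak s$.*

(iii) *$w$ vanishes identically.*

*Proof.* Under (ii), $\langle w(x),y\rangle=\langle x_{\mathfrak s},[x_{\mathfrak s},[x_{\mathfrak s},y_{\mathfrak s}]]\rangle=0$, which is (iii). Clearly (iii) implies (i).

Assume (i). Let $\mathfrak r$ be the radical, $\mathfrak s$ a Levi subalgebra, and $\mathfrak n$ the nilpotent ideal $[\mathfrak g,\mathfrak r]$. By Lemma 3.2, $\mathfrak s\cong\mathfrak g/\mathfrak r$ is compact. Hence $\mathfrak g/\mathfrak n$ is of compact type, and its inner product is invariant by Lemma 3.3. In particular, $u$ vanishes on $\mathfrak n^\perp$.

Linearize at any $a\in\mathfrak n^\perp$. Then $D$ vanishes on $\mathfrak n^\perp$. The skew-adjoint operator $J$ vanishes on $\mathfrak n$, so its range lies in $\mathfrak n^\perp$ and $DJ=0$. Therefore $A_a^2=D^2-JD+J^2$. For $z\in\operatorname{range}D$, Eqs (7) and (8) give

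$$\begin{aligned}0&=|Dz-Jz|^2+3\big(-|Dz|^2+\langle Jz,Dz\rangle-|Jz|^2\big)\\&=-2|Dz|^2+\langle Jz,Dz\rangle-2|Jz|^2.\end{aligned}$$

This forces $Dz=Jz=0$, so $A_aD=0$. On $\mathfrak n$ one has $D=A_a$, and hence $A_a^2\mathfrak n=0$. Equivalently,

$$\operatorname{ad}_a^2\mathfrak g\perp\mathfrak n\qquad\text{for all }a\in\mathfrak n^\perp.\tag{9}$$

In particular, $\operatorname{ad}_a^2$ vanishes on the ideal $\mathfrak n$.

Write any $x\in\mathfrak g$ as $a+v$ with $a\in\mathfrak n^\perp$ and $v\in\mathfrak n$. On the successive quotients of the lower central series of $\mathfrak n$, the operators $\operatorname{ad}_x$ and $\operatorname{ad}_a$ agree. Thus $\operatorname{ad}_x$ is nilpotent on $\mathfrak n$, and hence on $\mathfrak r$. By Engel's theorem $\mathfrak r$ is nilpotent. Elements of the compact semisimple algebra $\mathfrak s$ act semisimply in every finite dimensional representation, so $[\mathfrak s,\mathfrak r]=0$. Lemma 3.1, applied to $\mathfrak g/\mathfrak s$, now shows that $\mathfrak g$ is exceptional.

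Finally, $\mathfrak n=[\mathfrak r,\mathfrak r]$ is central, so (9) holds for every $a\in\mathfrak g$. The spaces $\operatorname{ad}_a^2\mathfrak s=[a,\mathfrak s]$, $a\in\mathfrak s$, span $\mathfrak s$, so $\mathfrak s\perp\mathfrak n$. Invariance of the inner product on $\mathfrak g/\mathfrak n$ then gives both its invariance on $\mathfrak s$ and $\mathfrak s\perp(\mathfrak r\cap\mathfrak n^\perp)$. This proves (ii). □

## 4. The maximal order

In this section the bounds on the order are proved and shown to be sharp.

If $\kappa\ge5$, then $w=0$ by Lemma 2.2 and Theorem 3.4. Hence $A_x^2x=W_x^2x=0$ and every $\delta_j$ vanishes. Consequently, for every Cartan connection and every inner product,

$$\kappa\in\{2,3,4,\infty\}.$$

The following theorem also shows that the fourth order error cannot be made arbitrarily small.

**THEOREM 4.1.** *Let $G$ be a Lie group whose Lie algebra is not exceptional.*

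(i) *For each inner product on $\mathfrak g$ there is a constant $c>0$ such that*

$$\limsup_{x\to0}\frac{|N(x)|}{|x|^4}\ge c$$

*for every Cartan connection and every smooth cost having a local minimum with that Hessian. In particular, the order at a non-degenerate minimum is at most four.*

(ii) *For a bi-invariant Cartan connection, the order at a non-degenerate minimum is at most three. The $(0)$ connection attains order three for every model cost.*

*If instead $\mathfrak g$ is exceptional, the $(0)$ connection minimizes some model cost in one step from all points near $\mu$.*

*Proof.* (i) If the order is less than four, the upper limit is infinite. Otherwise (5) holds, so $q\ne0$ by Theorem 3.4. Then $\delta_3\neq0$ by Lemma 2.2, and by (2) the leading term of $N$ is

$$N_4=3\operatorname{grad}F_5+\tfrac12\delta_3.$$

One has $\langle N_4,x\rangle=15F_5$ and $\langle\delta_3,u\rangle=-q/36$. Therefore

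$$q=72\,\big\langle\tfrac15\operatorname{grad}\langle N_4,x\rangle-N_4,\;u\big\rangle .$$

The right hand side is a linear function of $N_4$ on the finite dimensional space of homogeneous quartic maps. This linear function and the non-zero polynomial $q$ depend only on $\mathfrak g$ and the inner product. Hence $\max_{|x|=1}|N_4(x)|$ has a positive lower bound depending only on these data.

(ii) Suppose a bi-invariant Cartan connection has $\kappa\ge4$. Bi-invariance makes each $\operatorname{ad}_y$ a derivation of $\tau$, that is, $\tau_{[y,x]}=[\operatorname{ad}_y,\tau_x]$. It follows that

$$\mathfrak i=\{x:\tau_x=0\},\qquad\mathfrak j=\operatorname{span}\tau(\mathfrak g,\mathfrak g)$$

are ideals, and that $-\operatorname{tr}(\tau_x\tau_y)$ is an invariant form. Since $\langle\tau(x,y),z\rangle$ is alternating, $\mathfrak j=\mathfrak i^\perp$ and this form is positive definite on $\mathfrak j$. Thus $\mathfrak j$ is of compact type.

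By (4), $w$ vanishes on $\mathfrak i\cong\mathfrak g/\mathfrak j$, so $\mathfrak i$ is exceptional by Theorem 3.4. Then $\mathfrak g=\mathfrak i\oplus\mathfrak j$ is exceptional, a contradiction. The claim for the $(0)$ connection follows from Remark 2.3.

For the last assertion, choose an inner product as in Theorem 3.4(ii). With $W_x=\frac12A_x$ and $w=0$, all the $\delta_j$ vanish, and Proposition 2.1 applies. □

To reach order four one must solve (4) with an alternating $\tau$. Consider an inner product on $\mathfrak g$ and an orthogonal decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak k$ a subalgebra, such that

$$\operatorname{ad}_b\text{ is skew-adjoint on }\mathfrak g\text{ for }b\in\mathfrak k,\qquad\langle[v,v'],v'\rangle=0\text{ for }v,v'\in\mathfrak p.\tag{10}$$

The second condition says that the decomposition is naturally reductive.

**THEOREM 4.2.** *Under (10) there is an alternating 3-form $\theta$ on $\mathfrak g$ with*

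$$\theta(x,y,z)=\langle[x,y],z\rangle\qquad\text{for }x,y\in\mathfrak g,\ z\in\mathfrak p.\tag{11}$$

*For any such form, the Cartan connection defined by $\langle\tau(x,y),z\rangle=-\frac16\theta(x,y,z)$ has $\kappa\ge4$. If $\mathfrak g$ is not exceptional, its order for the model cost of this inner product is exactly four. This applies to every reductive Lie algebra with a non-compact simple factor, and to $\mathfrak{se}(n)$ for $n\ge2$.*

*Proof.* Put

$$\theta(x,y,z)=\langle[x_{\mathfrak p},y_{\mathfrak p}],z_{\mathfrak p}\rangle+\langle[x_{\mathfrak k},y_{\mathfrak p}],z_{\mathfrak p}\rangle+\langle[y_{\mathfrak k},z_{\mathfrak p}],x_{\mathfrak p}\rangle+\langle[z_{\mathfrak k},x_{\mathfrak p}],y_{\mathfrak p}\rangle.\tag{12}$$

By (10), the first term is alternating, and so is the sum of the other three. For $z\in\mathfrak p$ the last term vanishes and the third equals $\langle[x_{\mathfrak p},y_{\mathfrak k}],z\rangle$. Since $[\mathfrak k,\mathfrak k]\perp\mathfrak p$, Eq. (11) follows.

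For $b\in\mathfrak k$ one has $\langle u(x),b\rangle=-\langle x,\operatorname{ad}_bx\rangle=0$, so $u(x)\in\mathfrak p$. For any alternating $\theta$ satisfying (11), therefore,

$$6\langle\tau_xu,y\rangle=-\theta(x,u,y)=\theta(x,y,u)=\langle[x,y],u\rangle=\langle w,y\rangle.$$

This is (4), so $\kappa\geq4$. Proposition 2.1 and Theorem 4.1 give the exact order.

On a semisimple algebra with Killing form $B$ and Cartan involution $\vartheta$, take the inner product $-B(x,\vartheta y)$ and the Cartan decomposition. Then $\operatorname{ad}\mathfrak k$ is skew-adjoint and $[\mathfrak p,\mathfrak p]\subset\mathfrak k$, so (10) holds. For a reductive algebra, add the centre to $\mathfrak k$ as an orthogonal summand. For $\mathfrak{se}(n)$ take $\mathfrak k=\mathfrak{so}(n)$ and $\mathfrak p=\mathbb R^n$ with their standard inner products. None of the algebras listed in the theorem is exceptional. □

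On some groups no Cartan connection raises the maximal order above three.

**PROPOSITION 4.3.** *Suppose that $\mathfrak g$ has a nilpotent quotient of class at least three, or that some $\operatorname{ad}_x$ has a non-imaginary eigenvalue on the radical. Then every Cartan connection has order at most three at every non-degenerate minimum.*

*Proof.* It suffices to show that (5) fails for every inner product. The first case is Lemma 3.1.

In the second case, the eigenvalue occurs on $\mathfrak n=[\mathfrak g,\mathfrak r]$, and hence in an irreducible subquotient $\pi$ of the $\mathfrak g$-module $\mathfrak n$. The ideal $\mathfrak n$ acts nilpotently, so $\pi(\mathfrak n)=0$. Thus $\pi(\mathfrak g)$ is the direct sum of a semisimple algebra and its centre. By Schur's lemma the centre acts by real or complex scalars. We find $a\perp\mathfrak n$ such that $u(a)=0$ and $\pi(a)$ has a non-imaginary eigenvalue.

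If $\operatorname{tr}\pi\ne0$, define $a$ by $\langle a,y\rangle=\operatorname{tr}\pi(y)$. Then $a\perp[\mathfrak g,\mathfrak g]$ and $\operatorname{tr}\pi(a)>0$, as required.

If $\operatorname{tr}\pi=0$, the centre acts by imaginary scalars, so the semisimple part must be non-compact. It contains an element $h$ as in the proof of Lemma 3.2, whose eigenvalues in this representation are real and not all zero. The invariant form $t(x,y)=\operatorname{tr}\pi(x)\pi(y)$ therefore has a positive direction. Choose $a\neq0$ and $\lambda>0$ with $t(a,\cdot)=\lambda\langle a,\cdot\rangle$. Then $a\perp\mathfrak n$, $\lambda\langle u(a),y\rangle=t(a,[a,y])=0$, and $\operatorname{tr}\pi(a)^2>0$, as required.

At this point $a$, the operator $D^*=\operatorname{ad}_a-J$ agrees with $\operatorname{ad}_a$ on $\mathfrak n$. Hence $D$ has a non-imaginary eigenvalue, and (5) fails by (7). □

The largest order over all Cartan connections and all costs with a non-degenerate minimum is therefore $3$, $4$ or $\infty$. Some familiar cases are listed below.

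| Group | $(\pm)$ connections | $(0)$ connection | All Cartan connections |
|---|---|---|---|
| Compact or abelian | $\infty$ | $\infty$ | $\infty$ |
| Heisenberg | 2 | $\infty$ | $\infty$ |
| $GL(n)$, $SL(n)$, $SO(n,1)$, $SE(n)$, $n\ge2$ | 2 | 3 | 4 |
| Affine, similarity, Poincaré | 2 | 3 | 3 |
| Nilpotent of class at least three | 2 | 3 | 3 |

## 5. Some examples

### 5.1. MATRIX GROUPS CLOSED UNDER TRANSPOSITION

Let $\mathfrak g\subset\mathfrak{gl}(n,\mathbb R)$ be closed under transposition, with $\langle x,y\rangle=\operatorname{tr}(x^Ty)$. Its skew-symmetric and symmetric elements give a decomposition satisfying (10). The alternating form $\operatorname{tr}([x,y]z)$ satisfies (11), and the resulting connection function is

$$\omega(x,y)=\tfrac12[x,y]-\tfrac16[x,y]^T.\tag{13}$$

It does not depend on the location $\mu$ of the minimum.

The gain in order can be checked directly on $SL(2)$. Let $e_+=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, $e_-=e_+^T$ and $h=\operatorname{diag}(1,-1)$. Here $A_x=\operatorname{ad}_{x^T}$. For the model cost at $x=te_+$,

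$$\alpha=te_+-\tfrac12t^2h-\tfrac16t^3e_-.$$

For the $(-)$ connection, the $(0)$ connection and (13), the vector $W_xz$ equals $0$, $\frac12A_xz$ and $A_x(\frac12z-\frac16z^T)$ respectively. The corresponding residuals in (3) are exactly

$$R=-\tfrac12t^2h-\tfrac13t^3e_-,\qquad R=\tfrac16t^3e_-,\qquad R=\tfrac1{36}t^4h.$$

### 5.2. RIGID BODY MOTIONS

Write elements of $\mathfrak{se}(3)$ as pairs $(a,v)$ of rotational and translational parts, with $|(a,v)|^2=|a|^2+|v|^2$. Equation (12) leads to

$$\omega\big((a,v),(a',v')\big)=\Big(\tfrac12\,a\times a'-\tfrac16\,v\times v',\ \ \tfrac13\,(a\times v'-a'\times v)\Big).$$

This connection has order four for the squared pose error $\frac12|\log(\mu^{-1}\sigma)|^2$. No Cartan-Schouten connection reaches that order at a non-degenerate minimum of any cost on $SE(3)$.

### 5.3. THE ROLE OF THE HYPOTHESES

Lemma 3.4 of Mahony and Manton (2002) is stated for non-degenerate critical points and for connections that need not be invariant. Theorem 4.1 fails under either extension.

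Without left invariance, the connection can encode the position of $\mu$. At $\mu\exp x$, with $x$ small, take the connection function

$$(z,y)\mapsto(\beta'/\beta)(\operatorname{ad}_x)\,[z,y],$$

and join it to the $(0)$ connection with a cut-off function. It is anti-symmetric, so the 1-parameter subgroups remain geodesics. The derivation of (3) still applies, now with $W_x=A_x(\beta'/\beta)(A_x)$. For a model cost $\alpha=\beta(A_x)x$, so

$$(\mathcal E-1)\alpha=A_x\beta'(A_x)x=W_x\alpha.$$

The iteration therefore terminates locally in one step, on any group.

For saddle points, let $G$ be non-compact semisimple and let $F(x)=\frac12B(x,x)$, with $B$ the Killing form. Equation (3) holds with gradients and adjoints taken with respect to $B$. Invariance of $B$ gives $\alpha=x$ and $W_xx=0$ for each Cartan-Schouten connection, so again $N=0$ near $0$.

## 6. Conclusions

At a non-degenerate minimum, the Newton method of a Cartan connection has order at most four unless the Lie algebra is exceptional. Outside the exceptional class, bi-invariant Cartan connections are limited to order three. A suitable left invariant torsion attains order four on $SE(n)$ and on the reductive groups with a non-compact simple factor, which gives a precise sense in which torsion can improve the method. The groups of unbounded order are completely determined. For non-exceptional groups covered by neither Theorem 4.2 nor Proposition 4.3, the maximal order is three or four, and I have not determined which.
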